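\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gini}{Gini}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

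\title{Adversarial Training Makes the Saliency Maps\\of Deep Networks Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained against $\ell_\infty$-attacks are observed to have sparse saliency maps.
This is understood for linear models and has been conjectured for deep ones.
We prove it for networks with a fully connected first layer, for any depth, any Lipschitz activations and loss, and the original adversarial objective at a fixed budget $\eps$.
At every stationary point of adversarial training with weight decay on $\sigma$-sub-Gaussian data, the total saliency outside the $k$ leading pixels is, at every input, at most a constant times $\exp(-\eps^2k/(4r\sigma^2))$.
Here $r$ is the rank of the first layer, and nothing depends on the number of pixels.
This follows from an inequality that holds for every data set and is essentially sharp.
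For isoperimetric data we remove the dependence on $r$: near-minimizers concentrate on a number of pixels that is independent of dimension, width and depth.
Finally, local minimizers of any width give exactly zero saliency to features weaker than $\eps$ in Gaussian noise, while natural and $\ell_2$-adversarial training can give fully dense maps on the same data.
\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} was designed to protect a classifier against small perturbations of its input, but it also changes how the classifier's decisions are explained.
The simplest explanation is the \emph{saliency map}, the gradient of a class score with respect to the input.
For an ordinary network this map looks like noise.
After training against $\ell_\infty$-attacks it concentrates on a small and meaningful part of the image \citep{tsipras,etmann}, and so do related attributions such as integrated gradients \citep{sundararajan,chalasani}.

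For a linear classifier the reason is well known: the worst attack lowers the margin by $\eps\|w\|_1$, which acts like a lasso penalty \citep{goodfellow}.
\citet{chalasani} analyzed single-layer networks, conjectured that the sparsification extends to deep ones, and called an analysis of general deep networks the ``holy grail''.
Recently \citet{lunk} studied two-layer ReLU networks trained with a total variation surrogate of the adversarial objective.
Their main theorem states that, as $\eps\to0$, minimizers converge along subsequences to a Bayes classifier that minimizes a sum of a Barron norm and the average $\ell_1$-norm of its gradient.
This suggests sparsity, but gives no bound on the number of salient pixels.
No such bound can hold in that limit, because a unique risk minimizer is selected however dense its gradient is (Section~\ref{sec:examples}).

In this paper we prove sparsity itself.
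We keep the original objective and a fixed budget, and look for bounds that do not depend on the number $d$ of pixels.
The saliency of pixel $j$, at any input, is controlled by the $j$-th column of the first weight matrix.
We show that adversarial training with ordinary weight decay makes all but a bounded number of these columns negligible, whatever the later layers do.

Our main tool is the effect of rescaling a single pixel.
Shrinking one column weakens both the pixel and the attack on it.
At a stationary point the two effects balance, so a pixel can be in use only if its covariance with its own loss gradient exceeds a threshold proportional to $\eps$.
The gradients of all pixels are linear functions of one backpropagated vector, and a reweighting lemma from numerical linear algebra shows that few pixels can pass this test by more than a negligible amount.
For very wide networks we use a transport argument instead: the attacker can erase the information carried by the light columns, so a minimizer does not pay for them.

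The contributions are the following.
\begin{itemize}[itemsep=0pt]
\item Theorem~\ref{thm:stationary} bounds the weight outside the $k$ leading pixels at every stationary point, for every data distribution or finite sample. For sub-Gaussian data the bound decays exponentially, and the Gini index of integrated gradients is $1-O(\log d/d)$. This proves the sparsification conjectured by \citet{chalasani} in this setting. The bound is essentially sharp, and its simplest case also holds along stochastic gradient descent.
\item Theorem~\ref{thm:wide} covers arbitrarily wide networks. Under isoperimetry, and for arbitrary labels, it bounds the number of relevant pixels of every near-minimizer independently of dimension and width.
\item Theorem~\ref{thm:exact} says where the saliency goes. At local minimizers, weak features in Gaussian noise receive exactly zero weight, and a fixed share of the loss gradient lies on the object, however large the background.
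\end{itemize}

\section{Setting}

Let $(x,y)\sim\mu$ take values in $\R^d\times\{1,\dots,C\}$, with $C\ge2$ and $\E\|x\|_2^2<\infty$.
The measure $\mu$ may be a population distribution or the empirical distribution of a training set.
We call the coordinates of $x$ pixels.

\paragraph{Networks.}
We consider networks
\[
 f(x)=\varphi(Wx+b)\in\R^C,\qquad W\in\R^{m\times d},\quad b\in\R^m,
\]
where the \emph{head} $\varphi$ consists of everything after the first affine map.
Given a loss $\ell$, put $h_y(z)\coloneqq\ell(\varphi(z),y)$.
We assume only that every $h_y$ is $L$-Lipschitz and every score $\varphi_c$ is $\Lambda$-Lipschitz for the Euclidean norm.
The $j$-th column of $W$ is $W_j$.
For a set $J$ of pixels, $W_J$ and $x_J$ are obtained by setting the other columns or entries to zero.

\paragraph{Adversarial Training.}
For a budget $\eps>0$ and a weight decay parameter $\lambda\ge0$, the objective of \citet{madry}, as a function of the first layer, is
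\begin{equation}\label{eq:objective}
 \cL(W,b)\coloneqq\cR(W,b)+\frac\lambda2\|W\|_F^2,\qquad
 \cR(W,b)\coloneqq\E\max_{\|\delta\|_\infty\le\eps}h_y\big(W(x+\delta)+b\big).
\end{equation}
As in \citet{lunk}, the bias is not penalized.
We use optimality in $(W,b)$ only, so the head may be trained and regularized in any way.
A local, global or approximate minimizer of the full training problem is also one of \eqref{eq:objective} for its own head.

\begin{remark}\label{rem:lipschitz}
Weight decay controls $L$ and $\Lambda$.
Take a feedforward network with $1$-Lipschitz activations, the cross-entropy loss, and the penalty $\frac\lambda2\|\cdot\|_F^2$ on every weight matrix.
If its full objective is at most $\log C$, the value of the zero network, then the squared norms of the weight matrices sum to at most $2\log C/\lambda$.
Since $t\le e^{t^2/(2e)}$, we get $\Lambda\le C^{1/(e\lambda)}$ and $L\le\sqrt2\,C^{1/(e\lambda)}$, for all dimensions, widths and depths.
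With one hidden layer, $C^{1/(e\lambda)}$ can be replaced by $\sqrt{2\log C/\lambda}$.
\end{remark}

\paragraph{Stationary Points.}
We call $(W,b)$ \emph{stationary} if there are random vectors $\delta\in\R^d$ and $u\in\R^m$, jointly distributed with $(x,y)\sim\mu$, such that, with $g\coloneqq W^\top u$,
\begin{gather}
 \|\delta\|_\infty\le\eps,\qquad u\in\partial h_y\big(W(x+\delta)+b\big),\qquad g\cdot\delta=\eps\|g\|_1\qquad\text{almost surely},\tag{S1}\label{S1}\\
 \E\big[u(x+\delta)^\top\big]+\lambda W=0,\qquad \E u=0.\tag{S2}\label{S2}
\end{gather}
Here $\partial$ is the Clarke subdifferential, so $\|u\|_2\le L$.
The vector $u$ is the gradient backpropagated to the first layer, and $g$ is the input gradient of the loss at the attacked image.
Condition \eqref{S1} says that the attack is a fixed point of projected gradient ascent; it need not be a global maximizer.
Condition \eqref{S2} says that the expected update of the first layer vanishes.

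\begin{proposition}\label{prop:critical}
Every Clarke critical point of $\cL$, and in particular every local minimizer, is stationary.
\end{proposition}

\paragraph{Measuring Sparsity.}
Wherever the derivative exists, we have
\begin{equation}\label{eq:column}
 |\partial_jf_c(x)|\le\Lambda\|W_j\|_2 .
\end{equation}
We therefore study, for integers $k\ge0$,
\[
 \tail_k(W)\coloneqq\min_{|S|\le k}\ \sum_{j\notin S}\|W_j\|_2 .
\]
Outside a single set of $k$ pixels, the saliency map of every class at every input has $\ell_1$-norm at most $\Lambda\tail_k(W)$.

\section{Main Results}

Fix a reference point $\bar x\in\R^d$, by default the mean of $x$, and define the nonincreasing function
\[
 \Psi(t)\coloneqq\sup_{\|v\|_2=1}\E\Big[\big(v\cdot(x-\bar x)\big)^2\,\one\{|v\cdot(x-\bar x)|>t\}\Big],\qquad t\ge0.
\]
With the default choice, $\Psi(0)$ is the largest eigenvalue of the covariance matrix.
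Our first theorem needs no further assumption on the data.

\begin{theorem}\label{thm:stationary}
Let $(W,b)$ be stationary, and let $r\ge\max\{1,\rank W\}$, for instance $r=m$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\lambda>0$, then for every $k\ge0$
\begin{equation}\label{eq:main}
 \tail_k(W)\le\frac{Lr}{4\eps\lambda}\,\Psi\Big(\eps\sqrt{k/r}\Big).
\end{equation}
\item For every $\lambda\ge0$ we have $\ (\E\|g\|_1)^2\le r\,\Psi(0)\,\eps^{-2}\ \E\|g\|_2^2$.
\end{enumerate}
\end{theorem}

A vector with $k$ equal nonzero entries has $\|g\|_1^2/\|g\|_2^2=k$.
Part (b) is thus a scale-invariant bound on the effective number of salient pixels at attacked images, and it holds even without weight decay.
Proposition~\ref{prop:sharp} shows that neither part can be substantially improved.

We call $x$ \emph{$\sigma$-sub-Gaussian} if $\E e^{v\cdot(x-\E x)}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\R^d$.
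This allows dependent pixels and places no condition on the labels.

\begin{corollary}\label{cor:subgaussian}
Let $x$ be $\sigma$-sub-Gaussian, and let $\lambda>0$, $r\ge1$ and $k\ge0$.
Every stationary point with $\rank W\le r$ satisfies
\begin{equation}\label{eq:exp}
 \tail_k(W)\le\frac{5Lr\sigma^2}{4\eps\lambda}\exp\Big(-\frac{\eps^2k}{4r\sigma^2}\Big).
\end{equation}
With probability at least $1-e^{-d}$ over $n$ independent samples, simultaneously for all heads, every stationary point of the empirical objective with $\rank W\le r$ satisfies
\[
 \tail_k(W)\le\frac{48Lr\sigma^2}{\eps\lambda}\Big(\exp\Big(-\frac{\eps^2k}{32r\sigma^2}\Big)+\frac dn\Big).
\]
\end{corollary}

\begin{remark}\label{rem:variants}
The proof treats the pixels one at a time, which gives two variants.
First, Theorem~\ref{thm:stationary} holds for $W_J$ and $g_J$ with $\Psi$ computed from $x_J$, for any set $J$ of pixels.
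Second, let $x=x^\circ+x'$ with $\|x'\|_\infty\le\eps/2$, where $x'$ may depend on the label.
Then the theorem holds with $\eps/2$ in place of $\eps$ and $\Psi$ computed from $x^\circ$.
This covers the many weak but jointly predictive features of \citet{tsipras}.
\end{remark}

The case $k=0$ does not require training to converge.

\begin{proposition}\label{prop:sgd}
Let $\E x=0$, $\Psi(0)\le\sigma^2$, $\lambda>0$ and $0<\beta\le1/\lambda$.
At step $t$, draw a fresh $(x,y)\sim\mu$, find $(\delta,u)$ satisfying \eqref{S1} for the current network, and set
$W^{t+1}=(1-\beta\lambda)W^t-\beta u(x+\delta)^\top$.
Update the bias and the head by any rule that keeps every $h_y$ $L$-Lipschitz.
Then, from any fixed $W^0$,
\[
 \E\tail_0(W^t)\le(1-\beta\lambda)^t\tail_0(W^0)+\frac{Lm\sigma^2}{4\eps\lambda}+dL(\sigma+\eps)\sqrt{2\beta/\lambda}.
\]
\end{proposition}

These results say little when the first layer has rank comparable to $d$.
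For that case we use the isoperimetry hypothesis of \citet{bubeck}.
It holds, for example, for strongly log-concave data and for every $\sigma$-Lipschitz image of a standard Gaussian vector.

\begin{assumption}\label{ass:iso}
There is $\sigma\ge\eps$ such that $\E e^{t(\psi(x)-\E\psi(x))}\le e^{\sigma^2t^2/2}$ for all $t\in\R$ and all $1$-Lipschitz $\psi\colon\R^d\to\R$.
\end{assumption}

The requirement $\sigma\ge\eps$ can always be met by increasing $\sigma$.

\begin{theorem}\label{thm:wide}
Let Assumption~\ref{ass:iso} hold, let $\lambda>0$ and $\eta\in(0,\frac12]$, and put $B\coloneqq L\sigma/\lambda$.
Suppose that $\cL(W,b)\le\inf\cL+\lambda\eta^2B^2/4$.
Then there is a set $S$ of pixels with
\[
 \|W-W_S\|_F\le\eta B,\qquad |S|\le\Big(\frac{\sigma\log(eC)}{\eps\eta}\Big)^{c_0/\eta^2},
\]
where $c_0$ is a universal constant.
If the pixels are independent, one can take $|S|\le k$ for any integer $k\ge8$ with $k/\log k\ge3600\,\sigma^2\log C/(\eps^2\eta^4)$.
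\end{theorem}

For the networks of Remark~\ref{rem:lipschitz}, these bounds involve neither the dimension, nor the widths, nor the depth.

Our last theorem concerns images made of a signal and a Gaussian background.
The background may have any size and any correlation structure.
Let $H(x,y)\coloneqq\max_{\|\delta\|_\infty\le\eps}h_y(W(x+\delta)+b)$ be the robust loss.
For a differentiable $h_y$, the gradient of $H$ in $x$, where it exists, is the input gradient of the loss at the worst-case image.

\begin{theorem}\label{thm:exact}
Let $J$ be a set of pixels and $x=s+\xi$, where $\xi$ is a centered nondegenerate Gaussian vector in $\R^J\subset\R^d$, independent of $(s,y)$.
Let $\lambda\ge0$, let $(W,b)$ be a local minimizer of $\cL$, and let $g_J$ be the gradient of $H(x,y)$ with respect to the pixels in $J$.
Then
\begin{equation}\label{eq:signal}
 \lambda\|W_J\|_F^2+\eps\,\E\|g_J\|_1\le-\E[g_J\cdot s_J].
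\end{equation}
In particular:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\lambda>0$ and $\|s_J\|_\infty\le\eps$ almost surely, then $W_J=0$. All saliency maps vanish identically on $J$.
\item Let $J$ contain all pixels, let $\|s\|_\infty\le A$ almost surely, and let $O\coloneqq\{j:|s_j|>\eps/2\}$ be the random set occupied by the object. Then $\E\|g_O\|_1\ge\frac{\eps}{2A}\,\E\|g_J\|_1$.
\end{enumerate}
\end{theorem}

In (b) the object may move from image to image and may cover an arbitrarily small fraction of the pixels.

\paragraph{Connection to Sparse Saliency Maps.}
By \eqref{eq:column} and \eqref{eq:exp}, every saliency map has $\ell_1$-norm at most $\tau$ outside one fixed set of $k$ pixels as soon as
\[
 k\ge\frac{4r\sigma^2}{\eps^2}\log\frac{5\Lambda Lr\sigma^2}{4\eps\lambda\tau}.
\]
The Lipschitz constants and the weight decay parameter enter only through the logarithm.

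The sparsity is relative to the size of the map, and does not just reflect small gradients.
\citet{chalasani} measure it by the Gini index
$\Gini(a)\coloneqq1-\frac2d\sum_i(i-\frac12)p_i$, where $p_1\ge\dots\ge p_d$ are the numbers $|a_j|/\|a\|_1$ in decreasing order.
It equals $0$ for a constant vector and $1-1/d$ for a coordinate vector.
Let $a$ be an attribution for an input $x$ and a baseline $x'$ with
\[
 \sum_ja_j=f_c(x)-f_c(x')\ne0,\qquad |a_j|\le\Lambda\|W_j\|_2\,|x_j-x'_j| .
\]
Baseline Shapley values have these properties, and so do integrated gradients whenever they satisfy their completeness identity.
Since $\Gini(a)\ge1-2k/d-2\sum_{i>k}p_i$, we obtain
\[
 \Gini(a)\ge1-\frac{2k}d-\frac{2\Lambda\|x-x'\|_\infty}{|f_c(x)-f_c(x')|}\,\tail_k(W).
\]
Take $k=\lceil4r\sigma^2\eps^{-2}\log d\rceil$ in \eqref{eq:exp}.
With all other quantities fixed, this gives $\Gini(a)=1-O(\log d/d)$.

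Theorem~\ref{thm:wide} also has a relative form.
Both examples given for Assumption~\ref{ass:iso} satisfy the Poincar\'e inequality $\Var f_c(x)\le\sigma^2\E\|\nabla f_c(x)\|_2^2$.
The pixels outside $S$ then carry at most a fraction $(\eta\Lambda B\sigma)^2/\Var f_c(x)$ of $\E\|\nabla f_c(x)\|_2^2$.

\paragraph{Limitations and Extensions.}
\subparagraph{Strongly Correlated Pixels}
Theorem~\ref{thm:stationary} is informative when $r\Psi(0)/\eps^2$ is small compared with $d$.
Natural images have large leading principal components, so at the usual budgets our bounds do not predict pixel counts on image benchmarks.
Some restriction on correlations is necessary: Proposition~\ref{prop:sharp} includes minimizers that use all pixels equally.

\subparagraph{Weight Sharing}
Most of our proofs modify single columns and therefore need a fully connected first layer.
Theorem~\ref{thm:exact}(b) only rescales $W$ as a whole and shifts $b$.
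It also holds for a convolutional first layer, provided the biases are not shared between positions.

\subparagraph{Rates for Wide Networks}
We do not know whether the exponential dependence on $1/\eta^2$ in Theorem~\ref{thm:wide} is needed for dependent pixels.

\subparagraph{Attacks and Accuracy}
We do not clip attacked images to a pixel range, and one-step attacks need not satisfy \eqref{S1}.
\citet{chalasani} also expect sparsity to cost little clean accuracy, which we do not address.

\section{Related Work}

\textbf{Robustness and Interpretability.}
Sparse or perceptually aligned gradients of robust models were documented by \citet{tsipras,etmann,chalasani,shah}, and sparse weights by \citet{madry,xiao}.
The theory in \citet{etmann,chalasani,bhusal} is based on linear or single-layer models.
In particular, \citet{chalasani} show that the expected gradient step of a single-layer network shrinks the weights of conditionally independent features weaker than $\eps$.
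Theorem~\ref{thm:exact}(a) gives the same threshold at any depth, for Gaussian noise.
The relation between adversarial training and the lasso in linear and generalized linear models is developed by \citet{ribeiro,xie}.

\textbf{Nonlinear Models.}
The work of \citet{lunk}, which builds on \citet{bungert23,bungert24}, is the closest to ours and prompted it.
It fixes $d$ and sends $\eps$ to zero, whereas we fix $\eps$ and seek bounds that are uniform in $d$.
\citet{allenzhu,xing,li} show that adversarial training removes dense or non-robust components from the neurons of two-layer networks.
They work with specific generative models and also obtain guarantees on the robust error, which we do not.
Theorem~\ref{thm:stationary} needs neither a generative model nor a particular head.

\textbf{Sources of the Techniques.}
For $r=1$ and a linear model, our argument is close to the bound on the support of the lasso by the top eigenvalue of the design \citep{bickel}.
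Balance identities derived from rescalings are familiar from \citet{du}.
The reweighting lemma is due to \citet{cohen}.
Theorem~\ref{thm:wide} resembles the junta theorems of \citet{friedgut} and \citet{austin}.
Those approximate the values of a function on a product space, which gives no control of its gradient.
Finally, \citet{mousavi} show that natural training with weight decay on Gaussian inputs drives the first layer towards the subspace relevant to the label.
Proposition~\ref{prop:dense}(a) is a statement of the same kind.

\section{Sketch of Proof}\label{sec:proof}

This section states the ingredients and derives the three theorems from them.
All remaining proofs are in the supplementary material.

\paragraph{Stationary Points.}
Take the inner product of the $j$-th column of \eqref{S2} with $W_j$.
By \eqref{S1} we have $g_j\delta_j=\eps|g_j|$ for every $j$, and $\E u=0$ gives $\E g_j=0$.
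We obtain the balance identity
\begin{equation}\label{eq:balance}
 \lambda\|W_j\|_2^2+\eps\,\E|g_j|=-\E\big[g_j(x_j-\bar x_j)\big],\qquad j=1,\dots,d.
\end{equation}
We will add these identities with suitable weights.
The next lemma bounds such a sum.

\begin{lemma}\label{lem:subspace}
Let $V\subset\R^d$ be a subspace of dimension at most $r$ whose orthogonal projection $P$ has $P_{jj}\le\alpha$ for all $j$.
Let $v$ be a random vector in $V$ with $\|v\|_\infty\le L$, depending on $x$ in any way.
Then
\[
 \E\big[-v\cdot(x-\bar x)-\eps\|v\|_1\big]\le\frac{Lr}{4\eps}\,\Psi\big(\eps/\sqrt\alpha\big).
\]
\end{lemma}

\begin{proof}
Put $Z\coloneqq P(x-\bar x)$.
Since $v=Pv$,
\[
 -v\cdot(x-\bar x)-\eps\|v\|_1=\sum_j\big(-v_jZ_j-\eps|v_j|\big)\le L\sum_j(|Z_j|-\eps)_+\le\frac L{4\eps}\sum_jZ_j^2\,\one\{|Z_j|>\eps\}.
\]
Now $Z_j=Pe_j\cdot(x-\bar x)$ and $\|Pe_j\|_2^2=P_{jj}\le\alpha$.
So the $j$-th term of the last sum has expectation at most $P_{jj}\Psi(\eps/\sqrt\alpha)$, and $\sum_jP_{jj}\le r$.
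\end{proof}

The bound is small when $V$ is far from every coordinate axis.
This can be arranged by giving up a few pixels.

\begin{lemma}[{\citealp[Lemma 1]{cohen}}]\label{lem:reweight}
Let $a_1,\dots,a_d\in\R^m$ span a space of dimension at most $r$, and let $k\ge1$.
There is $\omega\in[0,1]^d$, with at most $k$ entries different from $1$, such that the orthogonal projection $P$ onto
$V\coloneqq\{(\omega_j\,a_j\cdot u)_{j\le d}:u\in\R^m\}$ satisfies $P_{jj}\le r/k$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
(a) Let $a_j\coloneqq W_j/\|W_j\|_2$, with $a_j\coloneqq0$ if $W_j=0$.
For $k\ge1$ take $\omega$ from Lemma~\ref{lem:reweight} and $\alpha=r/k$.
For $k=0$ take $\omega_j=1$ and $\alpha=1$.
The vector $v$ with entries $v_j\coloneqq\omega_j\,a_j\cdot u$ lies in $V$ and has $\|v\|_\infty\le L$.
Multiply \eqref{eq:balance} by $\omega_j/\|W_j\|_2$ and sum over the nonzero columns.
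This gives
\[
 \lambda\tail_k(W)\le\lambda\sum_j\omega_j\|W_j\|_2=\E\big[-v\cdot(x-\bar x)-\eps\|v\|_1\big].
\]
Lemma~\ref{lem:subspace} and the monotonicity of $\Psi$ yield \eqref{eq:main}.

(b) Let $P$ be the orthogonal projection onto the row space of $W$, so that $g=Pg$.
Summing \eqref{eq:balance} gives
$\eps\E\|g\|_1\le-\E[g\cdot P(x-\bar x)]\le(\E\|g\|_2^2)^{1/2}(r\Psi(0))^{1/2}$.
\end{proof}

Only the inequality ``$\le$'' in \eqref{eq:balance} was needed.
In the second situation of Remark~\ref{rem:variants} it holds with $x^\circ$ and $\eps/2$, because $|g_jx_j'|\le\frac\eps2|g_j|$.

\paragraph{Wide Networks.}
Here we compare the network with a pruned copy.
Number the pixels so that $\|W_1\|_2\ge\|W_2\|_2\ge\dots$, and let $W_{\le k}$ keep the first $k$ columns, or all of them if $k\ge d$.
The next result says that deleting the very light columns costs almost nothing, even if their total norm is large.

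\begin{proposition}\label{prop:prune}
Let Assumption~\ref{ass:iso} hold, and let $(W,b)$ be arbitrary.
For integers $k'>k\ge\max\{8,\log C\}$ there is a bias $b'$ such that
\[
 \cR(W_{\le k},b')\le\cR(W,b)+L\sigma\|W_{\le k'}-W_{\le k}\|_F+\frac{8L\sigma^2}\eps\|W\|_F\sqrt{\frac k{k'}}\,\log k'.
\]
If the pixels are independent, then for every $k\ge8$ there is $b'$ such that
\[
 \cR(W_{\le k},b')\le\cR(W,b)+\frac{5L\sigma^2}\eps\|W\|_F\sqrt{\frac{\log C\,\log k}k}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Translating $x$ only changes the bias, so we may assume $\E x=0$.
Then $\E\|Wx\|_2\le\sigma\|W\|_F$, and hence $\cR(0,b)\le\cR(W,b)+L\sigma\|W\|_F$.
Comparing $(W,b)$ with $(0,b)$ gives $\|W\|_F^2\le2B\|W\|_F+\eta^2B^2/2$, so $\|W\|_F\le3B$.

Put $T(k)\coloneqq\|W-W_{\le k}\|_F^2/B^2$.
We must find $k$ of the stated size with $T(k)\le\eta^2$.
Pruning lowers the penalty by $\lambda B^2T(k)/2$.
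Comparing $(W,b)$ with $(W_{\le k},b')$ and using $L\sigma=\lambda B$, we get
\begin{equation}\label{eq:recursion}
 T(k)\le\frac{\eta^2}2+2\sqrt{T(k)-T(k')}+\frac{48\sigma}\eps\sqrt{\frac k{k'}}\,\log k' .
\end{equation}
For independent pixels the same comparison gives $T(k)\le\eta^2/2+30(\sigma/\eps)\sqrt{\log C\log k/k}$, which proves the last claim of the theorem.

In general, let $N\coloneqq\lceil64/\eta^2\rceil$, and let $Q$ be the least integer with
\[
 Q\ge\max\Big\{\log C,\ \big(768(N+1)\sigma/(\eps\eta^2)\big)^4\Big\}.
\]
Set $T_i\coloneqq T(Q^{i+1})$ for $0\le i\le N$.
Apply \eqref{eq:recursion} with $k=Q^{i+1}$ and $k'=Q^{i+2}$, where $i<N$.
Since $\log k'\le4(N+1)Q^{1/4}$, the last term is at most $\eta^2/4$, and therefore
\[
 T_i\le\tfrac34\eta^2+2\sqrt{T_i-T_{i+1}}.
\]
Suppose that $T_N>\eta^2$.
Then every $T_i$ exceeds $\eta^2$, so $T_i-T_{i+1}\ge T_i^2/64$.
It follows that $1/T_{i+1}-1/T_i\ge1/64$.
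Summing gives $1/T_N\ge N/64\ge1/\eta^2$, a contradiction.
So the first $Q^{N+1}$ pixels suffice.
Finally, $Q$ is at most a universal power of $\sigma\log(eC)/(\eps\eta)\ge2$, which gives the bound on $|S|$.
\end{proof}

\paragraph{Exact Zeros.}
The idea is to shrink the pixels in $J$ and to replace the Gaussian noise lost in this way by a random bias.
The network then sees the same noise, a weaker signal and a weaker attack.
The next lemma says that a local minimizer cannot gain from this exchange.
It holds for any compact set of attacks.

\begin{lemma}\label{lem:noise}
Let $(W,b)$ be a local minimizer of $\cL$, let $\Pi$ be an orthogonal projection of $\R^d$, and let $\xi'$ be a centered Gaussian vector.
Put $D_t\coloneqq I-t\Pi$ and $\zeta_t\coloneqq\sqrt{2t-t^2}\,\xi'$.
Then, as $t\downarrow0$,
\[
 \E_{\xi'}\cR(WD_t,b+W\zeta_t)\ge\cR(W,b)+t\lambda\|W\Pi\|_F^2-O(t^2).
\]
\end{lemma}

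\begin{proof}
There is $\rho>0$ such that $\cL(WD_t,b+W\zeta)\ge\cL(W,b)$ whenever $0\le t\le\rho$ and $\|\zeta\|_2\le\rho$.
The left side is $L\|W\|_F$-Lipschitz in $\zeta$.
Its expectation at $\zeta=\zeta_t$ is therefore at least
\[
 \cL(W,b)-L\|W\|_F\,\E\big[\|\zeta_t\|_2\one\{\|\zeta_t\|_2>\rho\}\big].
\]
The last expectation is at most $\rho^{-3}\E\|\zeta_t\|_2^4=O(t^2)$.
It remains to use $\|WD_t\|_F^2=\|W\|_F^2-(2t-t^2)\|W\Pi\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The function $H(\cdot,y)$ is Lipschitz and $\xi$ has a density on $\R^J$.
By Rademacher's theorem, $H$ is almost surely differentiable at $x$ with respect to the pixels in $J$.
Apply Lemma~\ref{lem:noise} with $\Pi$ the projection onto $\R^J$ and $\xi'$ an independent copy of $\xi$.
Since $(1-t)\xi+\zeta_t$ has the law of $\xi$, the pair $(D_tx+\zeta_t,y)$ has the law of $(x-ts_J,y)$.
Hence
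\[
 \E_{\xi'}\cR(WD_t,b+W\zeta_t)=\E\max_{\|\delta\|_\infty\le\eps}h_y\big(W(x-ts_J+D_t\delta)+b\big).
\]
Put $\delta'\coloneqq\eps\sign(g_J)$, which is supported in $J$.
For $t\in[0,1]$ and $\|\delta\|_\infty\le\eps$ we have $\|D_t\delta+t\delta'\|_\infty\le\eps$.
So the right side is at most
\[
 \E H\big(x-t(s_J+\delta'),y\big)=\cR(W,b)-t\,\E[g_J\cdot s_J]-t\eps\,\E\|g_J\|_1+o(t),
\]
where the expansion follows from dominated convergence.
Comparing with Lemma~\ref{lem:noise} proves \eqref{eq:signal}.
In case (a), the right side of \eqref{eq:signal} is at most $\eps\E\|g_J\|_1$, so $W_J=0$.
In case (b) it is at most $A\,\E\|g_O\|_1+\frac\eps2\E\|g_J\|_1$, which gives the claim.
\end{proof}

\section{Illustrations}\label{sec:examples}

We give two examples that can be analyzed exactly.
The first shows that the sparsity is caused by the $\ell_\infty$-attack, and not by weight decay or the architecture.

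\begin{proposition}\label{prop:dense}
Let $0<\eps<1$, and let $w_\star\in\R^d$ have its first $k\ge1$ entries equal to $1$ and the others equal to $\eps/2$.
Let $y$ be uniform on $\{\pm1\}$ and $x=yw_\star+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I)$ independent of $y$.
For every head and every $\lambda>0$ the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At every local minimizer of natural training, or of $\ell_2$-adversarial training with any budget, every saliency map is a multiple of $w_\star$.
\item At every local minimizer of \eqref{eq:objective}, every saliency map is supported on the first $k$ pixels.
\end{enumerate}
\end{proposition}

In (a), a nonzero map has $d$ nonzero entries, and its Gini index tends to $0$ as $d\to\infty$.
In (b), its Gini index is at least $1-k/d$.
The networks in (b) need not be constant.
For instance, with the logistic loss, two trained ReLU neurons and $\lambda<(1-\eps)/4$, a small positive multiple of $x_1$ has a lower full objective than every constant.

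The example also shows why the budget must stay positive.
The logistic risk has the unique minimizer $2w_\star\cdot x/\sigma^2$, also after conditioning $x$ on a bounded domain.
Any limit as $\eps\to0$ that minimizes this risk, for this fixed distribution, has a fully dense gradient.

The second example shows that Theorem~\ref{thm:stationary} is essentially sharp, even for global minimizers of a convex problem.

\begin{proposition}\label{prop:sharp}
Let $m,\kappa\ge1$ be integers, $d\ge m\kappa$, $p\in(0,1]$ and $\lambda>\eps^2p\kappa/m$.
There is a problem with $L=1$ whose minimizers satisfy
\[
 \tail_k(W)=\frac{\eps p\kappa}\lambda\Big(1-\frac k{m\kappa}\Big)_+ ,
\]
while the right side of \eqref{eq:main} with $r=m$ equals $\eps p\kappa/\lambda$ for $k<4m\kappa$ and vanishes for $k\ge4m\kappa$.
The two sides in Theorem~\ref{thm:stationary}(b) differ by a factor $4$.
For $p=e^{-4\eps^2\kappa/\sigma^2}$ the data are $\sigma$-sub-Gaussian.
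\end{proposition}

So \eqref{eq:main} is an equality at $k=0$, and is tight within a factor $2$ for $k\le m\kappa/2$.
In the sub-Gaussian case with $\kappa$ even and $k=m\kappa/2$, the tail equals $\frac{\eps k}{m\lambda}\exp(-8\eps^2k/(m\sigma^2))$.
The exponent in \eqref{eq:exp} is therefore optimal up to a constant, and exponential decay cannot be replaced by exact sparsity.

\section{Conclusion}

We proved that $\ell_\infty$-adversarial training at a fixed budget yields sparse saliency maps for networks of any depth with a fully connected first layer.
On sub-Gaussian data, every stationary point relies on about $r\sigma^2/\eps^2$ pixels, up to a logarithmic factor.
Under isoperimetry, near-minimizers obey a bound that does not involve the rank $r$, and in Gaussian noise local minimizers discard weak features exactly.
The main open case is that of convolutional networks with shared biases on strongly correlated images.
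There the salient pixels move with the object, so their number cannot be read off from the weights.

\appendix
\section*{Supplementary material}

Appendix~\ref{app:stationary} proves the remaining statements on stationary points and gradient descent.
Appendix~\ref{app:tails} proves Corollary~\ref{cor:subgaussian}, Appendix~\ref{app:prune} the pruning estimate, and Appendix~\ref{app:examples} the two examples.

\section{Stationarity, Reweighting and Gradient Descent}\label{app:stationary}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Write $\theta=(W,b)$ and $F(\theta;x,y)\coloneqq\max_{\|\delta\|_\infty\le\eps}h_y(W(x+\delta)+b)$.
This function is Lipschitz in $\theta$ with the integrable constant $L(1+\|x\|_2+\eps\sqrt d)$.
Let $G(\theta)$ be the set of pairs $(\E[u(x+\delta)^\top],\E u)$, over all laws of $(x,y,\delta,u)$ with $(x,y)\sim\mu$ that satisfy \eqref{S1} at $\theta$.
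At a critical point we have $(-\lambda W,0)\in\partial\cR(\theta)$, so it suffices to prove $\partial\cR(\theta)\subset G(\theta)$.

The set $G(\theta)$ is convex, since laws can be mixed.
The graph of $G$ is closed.
Indeed, let $\theta_n\to\theta$ and take admissible laws at $\theta_n$.
They are tight, because the marginal of $(x,y)$ is fixed and $\delta$ and $u$ are bounded.
A weak limit satisfies \eqref{S1} at $\theta$, because $\partial h_y$ has a closed graph.
The expectations converge by uniform integrability.

By the theorems of Rademacher and Fubini, for almost every $\theta$ the function $F(\cdot\,;x,y)$ is differentiable at $\theta$ for $\mu$-almost every $(x,y)$.
For such $\theta$, dominated convergence gives $\nabla\cR(\theta)=\E\nabla F$.
Choose a maximizer $\delta$ measurably in $(x,y)$, and put $z\coloneqq W(x+\delta)+b$ and $u\coloneqq\nabla_bF$.
Omitting $(x,y)$ from the notation, we make three comparisons.
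\begin{itemize}[itemsep=0pt]
\item For all $w\in\R^m$ we have $h_y(z+w)\le F(W,b+w)$, with equality at $w=0$. So $u$ is a Fr\'echet supergradient of $h_y$ at $z$, and hence $u\in\partial h_y(z)$.
\item Let $\|\delta'\|_\infty\le\eps$ and $t\in[0,1]$. The attack $\delta+t(\delta'-\delta)$ shows that $F(W,b+tW(\delta-\delta'))\ge F(\theta)$. So $g\cdot(\delta-\delta')\ge0$, which means $g\cdot\delta=\eps\|g\|_1$.
\item For every matrix $U$, the attack $\delta$ shows that $F(W+U,b-U(x+\delta))\ge F(\theta)$. So $\nabla_WF=u(x+\delta)^\top$.
\end{itemize}
Thus $\nabla\cR(\theta)\in G(\theta)$ for almost every $\theta$.
The Clarke subdifferential is the convex hull of limits of gradients taken outside any prescribed null set \citep[Theorem 2.5.1]{clarke}.
Since $G$ has convex values and a closed graph, $\partial\cR(\theta)\subset G(\theta)$ for every $\theta$.
\end{proof}

For completeness we include a proof of the reweighting lemma.
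It uses a log-determinant potential of the kind found in \citet{barthe}.

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $\alpha\coloneqq r/k$ and $\rho>0$.
For $t\in(-\infty,0]^d$ put $M(t)\coloneqq\rho I+\sum_je^{t_j}a_ja_j^\top$.
The function $\alpha\sum_jt_j-\log\det M(t)$ attains its maximum, because $\det M(t)\ge\rho^m$.
At a maximizer, the numbers $l_j\coloneqq e^{t_j}a_j^\top M^{-1}a_j$ satisfy $l_j\le\alpha$, with equality whenever $t_j<0$.
Also $\sum_jl_j=\tr((M-\rho I)M^{-1})\le r$.
So at most $k$ of the weights $\omega_j\coloneqq e^{t_j/2}$ differ from $1$.
By the Cauchy--Schwarz inequality, for all $u\in\R^m$,
\[
 (\omega_ja_j\cdot u)^2\le l_j\,u^\top Mu\le\alpha\Big(\rho\|u\|_2^2+\sum_i(\omega_ia_i\cdot u)^2\Big).
\]
Let $\rho\to0$ along a sequence for which $\omega$ converges.
The limit still has at most $k$ entries different from $1$, and every $v\in V$ satisfies $v_j^2\le\alpha\|v\|_2^2$.
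Taking $v=Pe_j$ gives $P_{jj}^2\le\alpha P_{jj}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
For $\gamma>0$ let $N(w)\coloneqq(\|w\|_2^2+\gamma^2)^{1/2}$ and $\Phi(W)\coloneqq\sum_j(N(W_j)-\gamma)$.
Then $\Phi\le\tail_0\le\Phi+\gamma d$.
Put $U\coloneqq(1-\beta\lambda)W^t$.
Since $\Phi$ is convex and $\Phi(0)=0$, we have $\Phi(U)\le(1-\beta\lambda)\Phi(W^t)$.

Let $v_j\coloneqq u\cdot U_j/N(U_j)$.
Concavity of the square root gives
\[
 N(W^{t+1}_j)\le N(U_j)-\beta v_j(x_j+\delta_j)+\frac{\beta^2L^2(x_j+\delta_j)^2}{2\gamma}.
\]
By \eqref{S1} we have $v_j\delta_j=\eps|v_j|$.
Moreover $\|v\|_\infty\le L$, and $v$ lies in a subspace of dimension at most $m$ that is determined by $W^t$.
Apply Lemma~\ref{lem:subspace} with $\alpha=1$, conditionally on the past, and use $\E(x_j+\delta_j)^2\le(\sigma+\eps)^2$.
We obtain
\[
 \E\Phi(W^{t+1})\le(1-\beta\lambda)\E\Phi(W^t)+\frac{\beta Lm\sigma^2}{4\eps}+\frac{\beta^2L^2d(\sigma+\eps)^2}{2\gamma}.
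\]
Iterate this inequality and choose $\gamma=L(\sigma+\eps)\sqrt{\beta/(2\lambda)}$.
\end{proof}

\section{Sub-Gaussian Data and Finite Samples}\label{app:tails}

\begin{proof}[Proof of Corollary~\ref{cor:subgaussian}]
In both cases we take $\bar x$ to be the population mean, which we may assume is zero.
For a unit vector $v$ we have $\Prob(|v\cdot x|>t)\le2e^{-t^2/(2\sigma^2)}$.
Integrating this bound gives, with $w\coloneqq t^2/(2\sigma^2)$,
\[
 \Psi(t)\le4\sigma^2(1+w)e^{-w}\le5\sigma^2e^{-w/2}.
\]
Together with \eqref{eq:main}, this proves \eqref{eq:exp}.

Now let $\Psi_n$ be the function $\Psi$ of the empirical distribution of $X_1,\dots,X_n$, and fix $t\ge0$.
Let $\mathcal M$ be a $\frac12$-net of the unit sphere with $|\mathcal M|\le5^d$.
The unit ball lies in the convex hull of $2\mathcal M$.
We have $a^2\one\{|a|>t\}\le4(|a|-t/2)_+^2$, and the right side is convex in $a$.
Therefore
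\[
 \Psi_n(t)\le\frac{64\sigma^2}n\max_{v\in\mathcal M}\sum_{i=1}^nZ_i(v),\qquad Z_i(v)\coloneqq\frac{(|v\cdot X_i|-t/4)_+^2}{4\sigma^2}.
\]
With $p\coloneqq e^{-t^2/(32\sigma^2)}$ we have $\Prob(Z_i(v)>w)\le2pe^{-2w}$ for $w\ge0$.
Hence $\E e^{Z_i(v)}\le1+2p\le e^{2p}$.
By Markov's inequality, $\sum_iZ_i(v)\le2pn+3d$ except with probability $e^{-3d}$.
A union bound shows that, with probability at least $1-e^{-d}$,
\[
 \Psi_n(t)\le192\,\sigma^2\big(e^{-t^2/(32\sigma^2)}+d/n\big).
\]
This event depends only on the sample.
Take $t=\eps\sqrt{k/r}$ and apply \eqref{eq:main}.
\end{proof}

\section{Proof of the Pruning Estimate}\label{app:prune}

The first step shows that, as seen through a matrix with small columns, an $\ell_\infty$-attack can imitate any sub-Gaussian displacement of moderate Euclidean length.

\begin{lemma}\label{lem:erase}
Let $K\ge8$ and $R>0$, and let $U\in\R^{m\times d}$ satisfy $\|U\|_F\le R$ and $\|U_j\|_2\le R/\sqrt K$ for all $j$.
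Let $v$ be a centered $2\sigma$-sub-Gaussian random vector in $\R^d$.
Then there is a measurable $\delta=\delta(v)$ with $\|\delta\|_\infty\le\eps$ and
\[
 \E\|U(v-\delta)\|_2\le\frac R{\sqrt K}\Big(\eps+\frac\sigma\eps\sqrt{8\log K}\ \E\|v\|_2\Big).
\]
\end{lemma}

\begin{proof}
Put $\tau\coloneqq R/\sqrt K$ and $\rho\coloneqq(\sigma\tau/\eps)\sqrt{8\log K}$.
Let $P$ be the orthogonal projection onto the span of the right singular vectors of $U$ whose singular values exceed $\rho$.
Let $\delta$ be $Pv$ with each entry clipped to $[-\eps,\eps]$.
Since $v-\delta=(I-P)v+(Pv-\delta)$,
\[
 \|U(v-\delta)\|_2\le\rho\|v\|_2+\tau\sum_j\big(|(Pv)_j|-\eps\big)_+ .
\]
From $\rho^2P\preceq U^\top U$ we get $P_{jj}\le\|U_j\|_2^2/\rho^2$.
So $(Pv)_j$ is $\sigma_j$-sub-Gaussian with
\[
 \sigma_j^2\coloneqq4\sigma^2P_{jj}\le\frac{\eps^2\|U_j\|_2^2}{2\tau^2\log K}\le\frac{\eps^2}{2\log K}.
\]
Terms with $\sigma_j=0$ vanish.
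For the others, integrating the tail bound gives
\[
 \E\big(|(Pv)_j|-\eps\big)_+\le\frac{2\sigma_j^2}\eps e^{-\eps^2/(2\sigma_j^2)}\le\frac{2\sigma_j^2}{\eps K}\le\frac{\eps\|U_j\|_2^2}{R^2}.
\]
These terms sum to at most $\eps$.
\end{proof}

We also use the theorem of \citet{bobkov}.
If the law $\nu$ of a random vector $X$ satisfies the inequality in Assumption~\ref{ass:iso}, then every probability measure $\nu'$ is within Wasserstein-$1$ distance $\sigma\sqrt{2\KL(\nu'\|\nu)}$ of $\nu$.
Let $Y$ be another random vector, and apply this to the conditional law of $X$ given $Y$.
Optimal couplings can be chosen measurably \citep[Corollary 5.22]{villani}.
By Jensen's inequality we obtain a random vector $z$ such that
\begin{equation}\label{eq:coupling}
 z\sim\nu,\qquad z\text{ is independent of }Y,\qquad\E\|z-X\|_2\le\sigma\sqrt{2I(X;Y)},
\end{equation}
where $I$ denotes mutual information.
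By the Cauchy--Schwarz inequality, the centered vector $z-X$ is $2\sigma$-sub-Gaussian.

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
We may assume that $\E x=0$ and $R\coloneqq\|W\|_F>0$.
Split the pixels into $S\coloneqq\{j\le k\}$, $M\coloneqq\{k<j\le k'\}$ and $T\coloneqq\{j>k'\}$.
Define the $L$-Lipschitz functions
\[
 G_y(a)\coloneqq\max_{\|\delta'\|_\infty\le\eps}h_y(a+W_S\delta'+b),\qquad a\in\R^m.
\]
Since $S$ and $T$ are disjoint, attacks on them can be combined.
So for every random $\delta$ with $\|\delta\|_\infty\le\eps$,
\begin{equation}\label{eq:combine}
 \E G_y(Wx+W_T\delta)\le\cR(W,b).
\end{equation}
Let $x'$ be a copy of $x$, independent of everything else.
We bound
\[
 \bar\cR\coloneqq\E_{x'}\cR(W_S,b+W_Tx')=\E G_y(W_Sx+W_Tx').
\]
This suffices, since some value of $x'$ then gives a suitable bias $b'=b+W_Tx'$.

\emph{Step 1: decoupling.}
Let $q\coloneqq x_S+\sigma\xi/\sqrt{k'}$, where $\xi$ is an independent standard Gaussian vector in $\R^S$.
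Every pixel has variance at most $\sigma^2$.
The capacity bound for the Gaussian channel and the chain rule give
\[
 I(x;q,y)\le\frac k2\log(1+k')+\log C\le2k\log k'.
\]
By \eqref{eq:coupling} there is a copy $z$ of $x$, independent of $(q,y)$, with $\E\|z-x\|_2\le2\sigma\sqrt{k\log k'}$.
The triples $(q,y,x')$ and $(q,y,z)$ have the same law, and $\E\|W_S(q-x)\|_2\le\sigma R/\sqrt{k'}$.
Replace $W_Sx$ by $W_Sq$, then $x'$ by $z$, and then $W_Sq$ by $W_Sx$ again.
This yields
\[
 \bar\cR\le\E G_y(W_Sx+W_Tz)+2L\sigma R/\sqrt{k'}.
\]

\emph{Step 2: erasing.}
By the ordering, the columns of $W_T$ have norm at most $R/\sqrt{k'}$.
Take $\delta$ from Lemma~\ref{lem:erase} with $U=W_T$, $K=k'$ and $v=z-x$.
We have
\[
 W_Sx+W_Tz=(Wx+W_T\delta)-W_Mx+W_T(v-\delta)
\]
and $\E\|W_Mx\|_2\le\sigma\|W_M\|_F$.
With \eqref{eq:combine} we obtain
\[
 \bar\cR\le\cR(W,b)+L\sigma\|W_M\|_F+\frac{LR}{\sqrt{k'}}\Big(2\sigma+\eps+\frac{4\sqrt2\,\sigma^2}\eps\sqrt k\,\log k'\Big).
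\]
Since $\eps\le\sigma$ and $\log k'\ge2$, the bracket is at most $8\sigma^2\eps^{-1}\sqrt k\log k'$.
This proves the first claim.

\emph{Independent pixels.}
Now take $k'=k$, so that $M$ is empty.
We have $I(x_T;x_S,y)=I(x_T;y\mid x_S)\le\log C$, and $x_T$ inherits Assumption~\ref{ass:iso}.
By \eqref{eq:coupling} there is a copy $z$ of $x_T$, independent of $(x_S,y)$, with $\E\|z-x_T\|_2\le\sigma\sqrt{2\log C}$.
Then $\bar\cR=\E G_y(W_Sx+W_Tz)$.
Step 2 with $v=z-x_T$ gives
\[
 \bar\cR\le\cR(W,b)+\frac{LR}{\sqrt k}\Big(\eps+\frac{4\sigma^2}\eps\sqrt{\log C\,\log k}\Big).
\]
The second claim follows from $\eps\le\sigma$ and $\log C\log k\ge1$.
\end{proof}

\section{Proofs for the Illustrations}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
(a) Let $\cR$ now denote the risk for attacks in a Euclidean ball, which has radius zero for natural training.
Apply Lemma~\ref{lem:noise} with $\Pi$ the projection onto $w_\star^\perp$ and $\xi'\sim\mathcal N(0,\sigma^2\Pi)$ independent of the data.
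The pair $(D_tx+\zeta_t,y)$ has the law of $(x,y)$, and $D_t$ maps the Euclidean ball into itself.
So $\E_{\xi'}\cR(WD_t,b+W\zeta_t)\le\cR(W,b)$, and the lemma forces $W\Pi=0$.
The network is therefore a function of $w_\star\cdot x$.

(b) Apply Theorem~\ref{thm:exact}(a) with $J=\{k+1,\dots,d\}$, counting the noise on the first $k$ pixels as part of the signal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\chi_1,\dots,\chi_m\in\{0,1\}^d$ be the indicators of disjoint blocks of $\kappa$ pixels.
There are $2m+1$ classes.
With probability $1-p$, the label is $0$ and $x=0$.
For $i\le m$ and $s\in\{\pm1\}$, with probability $p/(2m)$, the label is $(i,s)$ and $x=2\eps s\chi_i$.
We use the $1$-Lipschitz hinge losses
\[
 h_{(i,s)}(z)\coloneqq(1-sz_i)_+,\qquad h_0(z)\coloneqq(\|z\|_\infty-1)_+ .
\]
Then $\cR$ is convex, so all minimizers of $\cL$ share the same $W$.

Let $b=0$, and let $W$ have rows $w\chi_i$ with $w\coloneqq\eps p/(m\lambda)$.
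By assumption $w\eps\kappa<1$.
For the label $0$ the loss vanishes under every attack, and we take $\delta=0$ and $u=0$.
For the label $(i,s)$ a worst attack is $\delta=-\eps s\chi_i$, with $u=-se_i$.
Then $\E u=0$, and the $i$-th row of $\E[u(x+\delta)^\top]$ is $-(\eps p/m)\chi_i=-\lambda w\chi_i$.
Since the attacks are maximizers, this shows that $0$ is a subgradient of $\cL$.
So $(W,0)$ is a minimizer.
It has $m\kappa$ nonzero columns, each of norm $w$, which gives the formula for $\tail_k(W)$.

Put $A\coloneqq2\eps\sqrt\kappa$.
The data are centered, and $\Psi(t)$ equals $A^2p/m$ for $t<A$ and vanishes for $t\ge A$.
This gives the stated value of the right side of \eqref{eq:main}.
Also $(\E\|g\|_1)^2/\E\|g\|_2^2=p\kappa$, while $m\Psi(0)/\eps^2=4p\kappa$.

Finally, $x$ is symmetric, so $\E e^{v\cdot x}\le1+p(\cosh(A\|v\|_2)-1)$.
If $p=e^{-A^2/\sigma^2}$, then $p(A/\sigma)^{2n}\le n!\le(2n)!/(2^nn!)$ for all $n\ge1$.
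Comparing Taylor coefficients gives $\E e^{v\cdot x}\le e^{\sigma^2\|v\|_2^2/2}$.
\end{proof}

\end{document}
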